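\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{Estimating the dimension of a random geometric graph from its degree sequence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Place $n$ independent uniform points on the $d$-dimensional torus and join those within distance $r_n=o(1)$. Every degree is then binomial, exactly as in an Erd\H{o}s--R\'enyi graph. We ask whether $d$ can nevertheless be estimated from the list of degrees, without seeing any edge. We show that it can whenever $nr_n^d\to\infty$, and that this condition is sharp: for bounded mean degree and every $d\ge2$, the entire degree sequence is contiguous to that of the Erd\H{o}s--R\'enyi graph. Dimension one is an exception. It can be recognized from the degrees if and only if the mean degree is at least $n^{-o(1)}$. For a range of radii, we also estimate $d$ from the degrees when the points have an unknown Lipschitz density.
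\end{abstract}

\section{Introduction}

Often the only available information about a network is how many contacts each node has. Such data are usually thought to say nothing about an underlying geometry, which is sought instead in triangles, graph distances or eigenvalues. In this paper we determine when the degrees alone reveal the dimension of the underlying space.

Let $X_1,\dots,X_n$ be independent and uniform on the torus $\R^d/\mathbb Z^d$, and let $G_n$ be the graph on $[n]$ in which $i$ and $j$ are adjacent when $\|X_i-X_j\|\le r_n$. We assume that $r_n\to0$. With $V_d$ the volume of the Euclidean unit ball, put
\[
p=p_n=V_dr_n^d,\qquad \lambda=np .
\]
Atamanchuk, Devroye and Lugosi \cite{ADL} showed that the adjacency matrix determines $d$, with probability tending to one, as soon as $n^{3/2}r_n^d\to\infty$. All of their estimates compare the degrees $D_1,\dots,D_n$ with numbers of triangles. We ask what is left if the triangles are withheld. The labels being exchangeable, the observation is then the histogram
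\[
N=(N_0,N_1,\dots),\qquad N_k=\#\{i:D_i=k\}.
\]
Neither $d$ nor $r_n$ is known.

At first sight nothing is left. Each $D_i$ is binomial $(n-1,p)$, so $\E N$ is the same in every dimension, and the same as in the Erd\H{o}s--R\'enyi graph $G(n,p)$. Any information has to come from the fluctuations of a single histogram. These turn out to suffice.

\begin{theorem}\label{thm:upper}
There is an estimate $\Delta_n$, computed from $N$ only, such that $\Delta_n\to d$ in probability whenever $r_n\to0$ and $nr_n^d\to\infty$. For $G(n,p_n)$ with $p_n\to0$ and $np_n\to\infty$, the same estimate tends to infinity in probability.
\end{theorem}

Our main result is the converse. Write $P_n^d$ for the law of $N$ in dimension $d$ with edge probability $p_n$, and $P_n^\infty$ for its law in $G(n,p_n)$. Two sequences of laws are \emph{mutually contiguous} if the same sequences of events have probability tending to zero under both. No test can then separate them with vanishing error.

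\begin{theorem}\label{thm:lower}
Assume that $np_n=O(1)$ and $n^2p_n\to\infty$.
\begin{itemize}
\item[(i)] For every $d\ge2$, $P_n^d$ and $P_n^\infty$ are mutually contiguous.
\item[(ii)] If $np_n\le n^{-\epsilon}$ for some $\epsilon>0$, then $P_n^1$ and $P_n^\infty$ are mutually contiguous. If $n^{1+\epsilon}p_n\to\infty$ for all $\epsilon>0$, then $\TV(P_n^1,P_n^\infty)\to1$.
\end{itemize}
\end{theorem}

Here $\TV$ is total variation distance, and $n^2p_n\to\infty$ just says that the number of edges diverges. The theorem covers every function of the degrees, including those that depend on the largest ones. Passing to subsequences in the two theorems gives the threshold for each pair of dimensions.

\begin{corollary}
Let $p_n\to0$, $n^2p_n\to\infty$ and $1\le d<d'\le\infty$. Then $\TV(P_n^d,P_n^{d'})\to1$ if and only if
\[
\begin{cases}
np_n\to\infty & \text{when } d\ge2,\\
n^{1+\epsilon}p_n\to\infty\ \text{ for all }\epsilon>0 & \text{when } d=1 .
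\end{cases}
\]
\end{corollary}

Thus withholding the edges moves the threshold for estimating $d$ from $r_n^d\approx n^{-3/2}$ to $r_n^d\approx n^{-1}$. The exceptional role of the line comes from the series $\sum_k k^{2-2d}$, which diverges only for $d=1$.

The positive result does not depend on the symmetry of the torus.

\begin{theorem}\label{thm:general}
Let the $X_i$ have a density on $\R^d$ that is Lipschitz and positive on a compact convex set and vanishes outside it. Assume that
\[
nr_n^d/(\log n)^{2d}\to\infty\qquad\text{and}\qquad nr_n^{d+2}=O(1).
\]
There is an estimate $\Delta_n'$, computed from $N$ only, such that $\Delta_n'\to d$ in probability.
\end{theorem}

We do not claim that this range of radii is optimal, and we leave the exact range for unknown densities open.

Section \ref{sec:lemmas} contains two preliminary lemmas and Section \ref{sec:est} defines the estimates. Theorems \ref{thm:upper}, \ref{thm:lower} and \ref{thm:general} are proved in Sections \ref{sec:upper}, \ref{sec:lower} and \ref{sec:general}, respectively.

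\subsection*{Related literature}

Bubeck, Ding, Eldan and R\'acz \cite{BDER} estimate the dimension of dense spherical graphs with signed triangles. Serra and Mandjes \cite{SM} compare neighbor counts at two different radii. Dubin, Gorski and Michelen \cite{DGM} recover the underlying manifold from graph distances in the giant component. We know of no earlier estimate that uses only the degrees of one graph.

The agreement of the degree distribution with that of $G(n,p)$ is well known, see Dall and Christensen \cite{DC}. Rinke and Weber \cite{RW} point out that the limiting degree distribution cannot distinguish homogeneous geometries. Penrose \cite{Pen} gives central limit theorems for degree counts and limit laws for the maximum degree, and Otsuka \cite{Ots} has recent results on the latter. McKay and Wormald \cite{MW} approximate the degrees of $G(n,p)$ by conditioned independent variables.

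Theorem \ref{thm:lower} needs an approximation in total variation for all counts $N_k$ at once. For constant $\lambda$ there are about $\log n/\log\log n$ of them, with variances ranging from order $n$ down to order one. Barbour and Xia \cite{BX} give multivariate normal approximations in total variation under local dependence, with an application to geometric graphs. Their constants depend on the condition number of the covariance matrix, which is unbounded here, so we give a direct proof.

Several ideas are borrowed. Upgrading a weak approximation by means of shift estimates is the approach of R\"ollin and Ross \cite{RR}. Extracting independent summands from shielded regions follows Penrose and Peres \cite{PP}. Our estimate is in the spirit of Berman's Fourier analysis of occupation measures \cite{Ber}.

\section{Two lemmas}\label{sec:lemmas}

We write $r=r_n$ and take $n$ large. Positive constants $c,C$ do not depend on $n$ and may change from line to line. Let $B_x$ be the ball of radius $r$ about $x$. Let $\rho(w)$ be the fraction of the unit ball covered by its translate by $w\in\R^d$, so that $\rho(w)=0$ for $\|w\|\ge2$.

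\begin{lemma}\label{lem:geo}
For $\|w\|\le2$ we have $\|w\|/2\le1-\rho(w)\le C\|w\|$.
\end{lemma}

\begin{proof}
The intersection is a union of two caps, so, with $V_0=1$,
\[
1-\rho(w)=\frac{2V_{d-1}}{V_d}\int_0^{\|w\|/2}(1-y^2)^{(d-1)/2}\,dy .
\]
This is a concave Lipschitz function of $\|w\|\in[0,2]$ that increases from $0$ to $1$.
\end{proof}

The second lemma, proved in the Appendix, is a normal approximation that carries along a count of rare events.

\begin{lemma}\label{lem:stein}
Let $(W_\alpha,T_\alpha)$ be a finite family, where $W_\alpha$ is a centered random vector in $\R^\ell$ and $T_\alpha$ is a nonnegative random integer. Suppose that the indices form a graph of maximum degree at most $K$, and that any two disjoint subfamilies not joined by an edge are independent. Put $W=\sum W_\alpha$ and $T=\sum T_\alpha$. Let $Z$ be an independent centered Gaussian vector with the covariance of $W$.

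Fix a norm $|\cdot|_*$ on $\R^\ell$ and put $\gamma^3=\sum_\alpha\E|W_\alpha|_*^3$. If $h(w,j)$ is bounded, and its first three derivatives in $w$ have norm at most one as multilinear forms with respect to $|\cdot|_*$, then
\[
|\E h(W,T)-\E h(Z,T)|\le C_K\big(\gamma^3+\gamma(\E T)^{2/3}\big),
\]
where $C_K$ depends only on $K$.
\end{lemma}

We apply it in the \emph{Poisson model}, whose vertices are $X_1,\dots,X_M$ with $M$ an independent Poisson $(n)$ variable. Divide the space into congruent cubic \emph{cells} with side in $[r,2r]$. The degrees in a cell depend only on the points in that cell and in those touching it. Functions of these degrees therefore satisfy the independence hypothesis with $K=5^d$. Expected sums over tuples of points are computed by Mecke's formula \cite{LP}: one integrates over the positions of the tuple and adds it to the process.

\section{The estimates}\label{sec:est}

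Let $\bar D$ be the average degree and let
\[
S(t)=\sum_{j=1}^ne^{\ii tD_j}=\sum_kN_ke^{\ii tk}.
\]
Put $b_n=\log\min(\bar D,n/\bar D)$, let $\hat t$ be the largest integer power of $2$ with $\bar D\hat t^2\le b_n$, and set
\[
R(t)=S(t)-n\exp\big(\bar D(e^{\ii t}-1)\big).
\]
Then
\[
\Delta_n=\text{the integer nearest to }\ \frac{\log\big(n\bar D/|R(\hat t)|^2\big)}{\log b_n}.
\]
The estimate $\Delta_n'$ is defined in the same way, with $b_n=(\log n)^2$ and with $S$ in place of $R$. If an expression is undefined, we set the estimate equal to $n$. These choices are made for ease of proof, and the convergence is slow.

Here is the intuition. Two vertices at distance $\delta r$ have degrees that differ by about $\sqrt{\lambda\delta}$. Their terms in $S(t)$ are therefore in phase when $\delta$ is at most about $1/(\lambda t^2)$. Each vertex has about $\lambda(\lambda t^2)^{-d}$ others that close to it. The variance of $S(t)$ is thus of order $n\lambda(\lambda t^2)^{-d}$, and the dimension appears as an exponent.

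\section{Growing degrees on the torus}\label{sec:upper}

In this section we prove Theorem \ref{thm:upper}. The edge indicators are pairwise independent, so
\begin{equation}\label{eq:Dbar}
\bar D=\lambda+O_P(\sqrt p).
\end{equation}
Put $b=\log\min(\lambda,1/p)$, which tends to infinity. With probability tending to one, $\hat t$ is one of the at most three powers of $2$ with $b/8\le\lambda t^2\le2b$. We may therefore fix a deterministic sequence $t$ in this range. Write
\[
z=e^{\ii t},\qquad\kappa=|z-1|^2=2-z-\bar z,\qquad s=\lambda\kappa .
\]
Then $s\asymp b$, so every power of $s$ is $o(\min(\lambda,1/p))$. It suffices to prove that
\begin{equation}\label{eq:goal}
|R(t)|^2/(n\lambda s^{-d})\ \text{ is bounded away from $0$ and $\infty$ in probability.}
\end{equation}
Let $S_m$ denote $S(t)$ for the graph on $X_1,\dots,X_m$.

\subsubsection*{The Poisson model.}
Let $\mu$ be the law of $X_1$ and $\sigma^2=\E|S_M-\E S_M|^2$. In the product $z^{D_x}\bar z^{D_y}$, the common neighbors of $x$ and $y$ cancel, and so does a possible edge $xy$. Hence
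\begin{equation}\label{eq:var}
\sigma^2=n+n^2\iint\Gamma(x,y)\,\mu(dx)\mu(dy),
\end{equation}
where
\[
\Gamma(x,y)=e^{n\mu(B_x\setminus B_y)(z-1)+n\mu(B_y\setminus B_x)(\bar z-1)}-e^{n\mu(B_x)(z-1)+n\mu(B_y)(\bar z-1)} .
\]
On the torus, $\Gamma(x,x+rw)=e^{-s(1-\rho(w))}-e^{-s}$. By Lemma \ref{lem:geo},
\[
\sigma^2=n+\frac{n\lambda}{V_d}\int_{\|w\|\le2}\big(e^{-s(1-\rho(w))}-e^{-s}\big)\,dw\asymp n\lambda s^{-d}.
\]
In particular $n=o(\sigma^2)$.

The real or the imaginary part of $S_M$ has variance at least $\sigma^2/2$. Standardize that part and split it over the $O(1/p)$ cells. The contribution of a cell to $S_M$ is bounded by its number of points, a Poisson variable of mean $O(\lambda)$. Thus Lemma \ref{lem:stein}, with $T=0$, applies with
\[
\gamma^3\le Cp^{-1}\lambda^3/\sigma^3\le Cp^{1/2}s^{3d/2}\to0 .
\]
That part is asymptotically normal, and so $|S_M-\E S_M|/\sigma$ is bounded away from $0$ and $\infty$ in probability.

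\subsubsection*{Return to $n$ points.}
Let $m=n+O(\sqrt n)$ and $0\le l=O(\sqrt n)$. For $i\le m$, let $D_i$ and $D_i'$ count the neighbors of $X_i$ among the first $m$ and the next $l$ points. Put
\[
S^*=\sum_{i\le m}z^{D_i+D_i'},\qquad\text{so that}\qquad|S_{m+l}-S^*|\le l=o(\sigma).
\]
Let $\phi=1-p+pz$, and note that $|\phi|^2=1-p(1-p)\kappa$. Given $X_1,\dots,X_m$, the mean of $S^*$ is $\phi^lS_m$. Expanding the conditional variance gives
\[
\E|S^*-\phi^lS_m|^2\le m+m(m-1)\,\E\big[\psi^{m-2}(\psi^l-|\phi|^{2l})\big],
\]
where $\psi=1-p\kappa\big(1-\rho((X_1-X_2)/r)\big)\in[0,1]$. If $\|X_1-X_2\|>2r$, then $\psi\le|\phi|^2$ and the bracket is nonpositive. Otherwise, which has probability $2^dp$, the bracket is at most $1-|\phi|^{2l}\le lp\kappa$. The bound is therefore $O(n+\sqrt n\lambda s)=o(\sigma^2)$.

Also $|\phi^l-1|\le lp\sqrt\kappa=O(\sqrt{ps})=o(1)$. Conditioning on $M$, and taking $m=\min(n,M)$ and $l=|M-n|$, we obtain
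\[
S_n=\phi^{n-M}S_M+o_P(\sigma).
\]
Now $\E S_M=ne^{\lambda(z-1)}$ has modulus $ne^{-s/2}$, and
\[
\sqrt{ps}\cdot ne^{-s/2}=\sqrt{n\lambda s}\,e^{-s/2}=o(\sigma).
\]
It follows that $S_n=S_M+o_P(\sigma)$. By \eqref{eq:Dbar}, replacing $\lambda$ by $\bar D$ in $ne^{\lambda(z-1)}$ changes it by $O_P(\sqrt{p\kappa}\,ne^{-s/2})=o_P(\sigma)$. Hence $R(t)=S_M-\E S_M+o_P(\sigma)$, which proves \eqref{eq:goal}.

\subsubsection*{The Erd\H{o}s--R\'enyi graph.}
Here \eqref{eq:Dbar} still holds, and $\E z^{D_1}\bar z^{D_2}=|\phi|^{2(n-2)}$. Thus
\[
\E|S(t)-\E S(t)|^2\le n+n^2|\phi|^{2(n-2)}(1-|\phi|^2)=O(n).
\]
Moreover $\E S(t)=n\phi^{n-1}=ne^{\lambda(z-1)}(1+O(ps))$. Therefore
\[
R(t)=O_P\big(\sqrt n+\sqrt{n\lambda}\,se^{-s/2}\big),
\]
so $|R(t)|^2=o_P(n\lambda s^{-k})$ for every $k$. This gives $\Delta_n\to\infty$ in probability. \qed

\section{Bounded degrees on the torus}\label{sec:lower}

We now prove Theorem \ref{thm:lower}. Assume that $\lambda\le\Lambda$ and $n\lambda\to\infty$. Constants may depend on $d$ and $\Lambda$, but not on degree indices $j,k$. Since $N_0$ is determined by the other counts when there are $n$ vertices, we let $N$ stand for $(N_k)_{k\ge1}$. Put
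\[
\pi_k=e^{-\lambda}\lambda^k/k!,\qquad m_k=n\pi_k,
\]
with $\pi_k=0$ for $k<0$. In the Poisson model $\E N_k=m_k$. We often use
\begin{equation}\label{eq:ratio}
m_k/m_j\le\Lambda^{k-j}/(k-j)!\qquad(j\le k).
\end{equation}

We write $P_n\bowtie Q_n$ for mutual contiguity. It holds if $\TV(P_n,Q_n)\to0$, or if both Kullback--Leibler divergences are bounded. It also holds if $dP_n/dQ_n$ is $O_P(1)$ under $P_n$ and its reciprocal is $O_P(1)$ under $Q_n$. The relation is transitive, and it is preserved by products and by applying the same random map to both laws.

It is enough to show that every subsequence has a further subsequence along which the theorem holds. We may thus assume that there is $L=L_n\ge2$ with
\begin{equation}\label{eq:L}
m_L\to\tau<\infty,\qquad\sum_{k>L}m_k\to0,\qquad\sum_{1\le k<L}m_k^{-a}\to0\ \text{ for all }a>0 .
\end{equation}
To see this, take the largest $k$ with $m_k\ge1$. Let $L=k$ along a subsequence where $m_k$ converges, and $L=k+1$ if $m_k\to\infty$, passing again to a subsequence where $m_L$ converges. Boundedness of $m_L$ forces $\lambda/L\to0$. This gives the second claim, and shows that $m_{L-1}\to\infty$ in both cases. The third claim follows because $m_1\to\infty$, the sequence $m_k$ is unimodal, and $m_{k+1}\le m_k/2$ for $k\ge2\Lambda$.

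Let $U_1$ be uniform on $[0,2)$ and $U_2,U_3,\dots$ uniform on $[0,1)$, all independent. Define
\[
W_k=\frac{N_k-m_k}{\sqrt{m_k}},\qquad J_k=W_k+\frac{U_k}{\sqrt{m_k}}\quad(1\le k<L),\qquad T=\sum_{k\ge L}N_k .
\]
If no degree exceeds $L$, then $N$ can be recovered from $(J,T)$, because $\sum kN_k$ is even. Let $\Sigma$ be the covariance matrix of $W$ in the Poisson model. The main step is the following local limit theorem, valid for every $d\ge1$.

\begin{proposition}\label{prop:llt}
In the Poisson model, $\TV\big((J,T),(Z,T)\big)\to0$, where $Z\sim\mathcal N(0,\Sigma)$ is independent of $T$.
\end{proposition}

We work in the Poisson model until this is proved.

\subsubsection*{Moments.}
Let $N_{\alpha,k}$ be the number of vertices of degree $k$ in cell $\alpha$, and let $\|\cdot\|_F$ be the Frobenius norm.

\begin{lemma}\label{lem:mom}
For all $k\ge1$, $\sum_\alpha\E N_{\alpha,k}^3\le Cm_k$. Moreover,
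\[
\|\Sigma-I\|_F^2\le C\sum_{1\le k<L}k^{2-2d}.
\]
If $d=1$, then $\mathrm{tr}\,\Sigma\ge(1+c)L-C$.
\end{lemma}

\begin{proof}
Add to the process the points $x$ and $y=x+rw$, where $\|w\|\le2\sqrt d$, and possibly a third point. Let $i\in\{1,2\}$ be the number of added points other than $x$. Then
\[
D_x=a+Y_0+Y_1,\qquad D_y=a'+Y_0+Y_2,
\]
where $a,a'\le i$ count neighbors among the added points. The variables $Y_0,Y_1,Y_2$ are independent and Poisson, with means $\lambda\rho$, $\lambda(1-\rho)$ and $\lambda(1-\rho)$, where $\rho=\rho(w)$. Given $D_x=k$, the variable $Y_1$ is binomial $(k-a,1-\rho)$ and $D_y=k-a+a'-Y_1+Y_2$. Hence
\begin{align*}
\Prob\{D_x=k,D_y=j\}&\le\pi_{k-a}\,\E\big[2^{D_y-j}\mid D_x=k\big]\\
&=\pi_{k-a}\,2^{k-j+a'-a}\Big(1-\frac{1-\rho}2\Big)^{k-a}e^{\lambda(1-\rho)}.
\end{align*}
Since $\lambda^a\pi_{k-a}\le k^a\pi_k$, Lemma \ref{lem:geo} gives
\begin{equation}\label{eq:pair}
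\lambda^i\,\Prob\{D_x=k,D_y=j\}\le Ck^i\pi_k2^{k-j}e^{-ck\|w\|}.
\end{equation}

Integrating over $w$, the expected number of pairs of vertices of degree $k$ that share a cell is at most $Cm_kk^{1-d}$. For triples, let $y$ be the point farther from $x$, so that the third point ranges over a set of volume at most $p\|w\|^d$. Their expected number is at most
\[
Cm_kk^2\int\|w\|^de^{-ck\|w\|}\,dw\le Cm_kk^{2-2d}.
\]
This proves the first claim.

Next, with only $x$ and $y$ added,
\begin{equation}\label{eq:cov}
\Sigma_{jk}-I_{jk}=\frac{n\lambda}{V_d\sqrt{m_jm_k}}\int_{\|w\|\le2}\big(\Prob\{D_x=k,D_y=j\}-\pi_j\pi_k\big)\,dw .
\end{equation}
For $j\le k$, \eqref{eq:pair} bounds the absolute value of this by
\[
Ck^{1-d}2^{k-j}\sqrt{m_k/m_j}+C\sqrt{\pi_j\pi_k}.
\]
Squaring and summing with \eqref{eq:ratio} proves the second claim.

If $d=1$ and $|w|\le1/k$, the event $\{Y_0=k-1,\ Y_1=Y_2=0\}$ has probability $\pi_{k-1}\rho^{k-1}e^{-\lambda(1-\rho)}\ge ck\pi_k/\lambda$. So \eqref{eq:cov} gives $\Sigma_{kk}\ge1+c-C\pi_k$, and the last claim follows.
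\end{proof}

\subsubsection*{Isolated components.}
We next show that the counts $N_k$ can be changed one at a time. Fix $H\asymp1/p$ disjoint balls of radius $3r$, called \emph{patches}. A patch is empty with probability $q=e^{-3^d\lambda}\ge c$. Say that a patch has \emph{type} $k\ge0$ if:
\begin{itemize}
\item it contains exactly $k+1$ points, all within $2r$ of its center;
\item one of these points is adjacent to the other $k$;
\item when $k\ge2$, those $k$ points have degree at most $k-1$, and at most $k-3$ when $k\ge6$.
\end{itemize}
The points of such a patch have no neighbors outside it. Let $q_k$ be the probability of type $k$. We claim that
\begin{equation}\label{eq:types}
Hq_k\ge cm_k\qquad(k\ge0).
\end{equation}

Placing the distinguished point within $r$ of the center gives $q_k\ge\frac12q\lambda(\lambda^k/k!)g_k$. Here $g_k$ is the probability that $k$ uniform points of the unit ball, together with the origin, satisfy the third condition at radius one. It suffices to show that $\inf_kg_k>0$. Each $g_k$ is positive, as one sees by splitting the points evenly between small neighborhoods of two opposite poles. For large $k$, each point must be nonadjacent to at least three others.

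Suppose that $d\ge2$. By Lemma \ref{lem:geo}, a point at $w$ fails this test with probability at most $4e^{-(k-1)\|w\|/4}$. Hence $1-g_k\le Ck^{1-d}\to0$. If $d=1$, it is enough that $[-1/k,1/k]$ be empty and that each end interval of length $1/k$ contain at least three points. The probability of this has a positive limit. This proves \eqref{eq:types}.

For $k\ge1$, let $\xi_k$ be the degree histogram of a patch conditioned to have type $k$, and let $e_k$ be the $k$th unit vector. Then $\xi_1=2e_1$. For $k\ge2$, $\xi_k-e_k$ is a sum of $k$ unit vectors of lower index. Define the lower triangular matrix
\[
A_{kj}=\sqrt{m_k/m_j}\;\E(\xi_k)_j\qquad(1\le j,k<L).
\]
Its diagonal entries are at least one. For $k\ge6$, an off-diagonal entry vanishes unless $j\le k-3$, in which case $m_k/m_j\le Ck^{-3}m_{k-3}/m_j$. So, by \eqref{eq:ratio},
\begin{equation}\label{eq:A}
0\le A_{kj}\le Ck^{-1/2}2^{j-k}\qquad(j<k).
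\end{equation}

\begin{lemma}\label{lem:patch}
\begin{itemize}
\item[(a)] For all $v\in\R^{L-1}$, $\TV\big((J,T),(J+v,T)\big)\le C\sum_k|v_k|$.
\item[(b)] The eigenvalues of $\Sigma$ are at least $c$.
\item[(c)] The law of $T$ and the Poisson $(\tau)$ law are mutually contiguous.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Fix $1\le k<L$. Condition on the set of patches that are empty or of type $k$, and on all points outside them. The number $H_k$ of these patches is at least $qH/2$, except with probability $e^{-cn}$. Conditionally, $N$ is a fixed vector plus a sum of independent copies of $\xi_k$. The number of copies is binomial $(H_k,\theta_k)$, where $\theta_k=q_k/(q+q_k)$, and its variance is at least $cm_k$ by \eqref{eq:types}. Shifting a binomial variable by one changes its law by at most a constant over its standard deviation. So, for $\xi_k$ independent of $N$,
\[
\TV(N,N+\xi_k)\le Cm_k^{-1/2}.
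\]

Let $N'=N+\lfloor U_1\rfloor e_1$ and $u_k=\sqrt{m_k}\,\TV(N',N'+e_k)$. Since $\lfloor U_1\rfloor$ is a fair bit,
\[
\TV(N',N'+e_1)=\tfrac12\TV(N,N+2e_1),
\]
so $u_1\le C$. For $k\ge2$, compare $N'$ with $N'+\xi_k$, and then remove the unit vectors of $\xi_k-e_k$ one at a time. This gives
\[
u_k\le C+\sum_{j<k}A_{kj}u_j\le C+Ck^{-1/2}\max_{j<k}u_j .
\]
By induction, $\sup_ku_k\le C$.

Finally, the vector $(m_k+\sqrt{m_k}J_k)_{k<L}$ is obtained from $(N_k')_{k<L}$ by adding independent uniform $[0,1)$ variables. Shifting its $k$th coordinate by $x\in[0,1]$ changes its joint law with $T$ by at most $xu_k/\sqrt{m_k}$. The triangle inequality gives (a).

(b) Fix $a\in\R^{L-1}$. Condition on the set of patches that are empty or have a type in $\{1,\dots,L-1\}$, and on all points outside them. These patches make independent contributions to $\langle a,W\rangle$. Each contribution vanishes with probability at least $q$, so its variance is at least $q$ times its second moment. Therefore
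\[
\Var\langle a,W\rangle\ge qH\sum_{1\le k<L}q_k\,\E\Big(\sum_j\frac{a_j(\xi_k)_j}{\sqrt{m_j}}\Big)^2\ge c\|Aa\|^2 .
\]
By \eqref{eq:A}, there is a constant $k_0$ such that the off-diagonal part of the rows $k>k_0$ of $A$ has operator norm at most $1/2$. Hence $\|(a_k)_{k>k_0}\|\le\|Aa\|+\|a\|/2$. Forward substitution gives $\|(a_k)_{k\le k_0}\|\le C\|Aa\|$. Together these yield $\|a\|\le C\|Aa\|$.

(c) We have $\E T\to\tau$, so $T$ is tight and the case $\tau=0$ is clear. For $\tau>0$ it suffices to show that $\liminf\Prob\{T=j\}>0$ for every fixed $j$.

Let $T_\alpha$ be the contribution of cell $\alpha$ to $T$. The events $\{T_\alpha=0\}$ are decreasing in the point set. Such events are positively correlated for a Poisson process (the Harris inequality, see \cite{LP}), so
\[
\Prob\{T=0\}\ge\prod_\alpha(1-\E T_\alpha)\to e^{-\tau}.
\]
Choose $j$ patches. The event that they all have type $L$, and that no vertex outside them has degree $L$ or more, has probability at least $q_L^j\Prob\{T=0\}$. Indeed, deleting the points of these patches cannot increase any degree. For different choices of patches these events are disjoint, and each implies $T=j$. Thus $\Prob\{T=j\}\ge\binom Hjq_L^j\Prob\{T=0\}$, and \eqref{eq:types} completes the proof.
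\end{proof}

\noindent{\bf Proof of Proposition \ref{prop:llt}.}
Let $\epsilon_k=m_k^{-1/10}$, and let $\zeta$ be an independent vector with independent $\mathcal N(0,\epsilon_k^2)$ coordinates. We compare successively
\[
(J,T),\quad(J+\zeta,T),\quad(W+\zeta,T),\quad(Z+\zeta,T),\quad(Z,T).
\]
The first total variation distance is at most $C\sum\epsilon_k$, by Lemma \ref{lem:patch}(a). So is the fourth, by Lemma \ref{lem:patch}(b). The second is at most $C\sum\epsilon_k^{-1}m_k^{-1/2}$, because $|J_k-W_k|\le2m_k^{-1/2}$. These sums tend to zero by \eqref{eq:L}.

For the third distance, let $g$ be measurable with $|g|\le1$, and put $h(w,j)=\E g(w+\zeta,j)$. Differentiating the Gaussian density shows that the first three derivatives of $h$ are bounded by an absolute constant with respect to the norm $|w|_*=\sum|w_k|/\epsilon_k$. Split $W$ and $T$ over the cells. Minkowski's inequality and Lemma \ref{lem:mom} give
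\[
\gamma\le2\sum_{1\le k<L}\frac{\big(\sum_\alpha\E N_{\alpha,k}^3\big)^{1/3}}{\epsilon_k\sqrt{m_k}}\le C\sum_{1\le k<L}m_k^{-1/15}\to0 .
\]
As $\E T$ is bounded, Lemma \ref{lem:stein} shows that the third distance tends to zero. \qed

\subsubsection*{The two models with $n$ vertices.}

\begin{lemma}\label{lem:transfer}
The law of $(J,T)$ is mutually contiguous with $\mathcal N(0,\Sigma)\otimes\mathrm{Poisson}(\tau)$ under $P_n^d$, and with $\mathcal N(0,I)\otimes\mathrm{Poisson}(\tau)$ under $P_n^\infty$. Under both, no degree exceeds $L$ with probability tending to one.
\end{lemma}

\begin{proof}
In the Poisson model the assertions for the geometric graph follow from Proposition \ref{prop:llt}, Lemma \ref{lem:patch}(c) and \eqref{eq:L}. We show that conditioning on $M=n$ gives a contiguous law for $N$.

Let $\mathcal F$ record the set of patches that are empty or of type $0$, and all points outside them. It determines $N$, since isolated vertices are not counted. On $\mathcal F$, the conditioned law has density
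\[
\Prob\{M=n\mid\mathcal F\}/\Prob\{M=n\},\qquad\text{where }\Prob\{M=n\}\asymp n^{-1/2}.
\]
Given $\mathcal F$, $M$ is a constant plus a binomial $(H_0,\theta_0)$ variable, with $\theta_0=2^d\lambda/(1+2^d\lambda)$. Its variance is of order $n$, outside an event of probability $e^{-cn}$, which remains negligible after conditioning on $M=n$. Off that event the density is bounded. Also $\E[M\mid\mathcal F]=n+O_P(\sqrt n)$ in the Poisson model. By the local limit theorem for the binomial law, the density is bounded away from zero in probability. This proves the assertions for $P_n^d$.

For $G(n,p)$, let $Y=(Y_1,\dots,Y_n)$ be independent Poisson $(\lambda)$ variables conditioned to have an even sum $2F$. Given $F$, this is the degree sequence of the multigraph formed by $F$ independent uniform ordered pairs of vertices. Conditioned on being simple, that multigraph is a uniform graph with $F$ edges. Hence the degree sequence of $G(n,p)$ has density
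\[
\frac{\Prob\{\mathrm{Binomial}(\binom n2,p)=f\}}{\Prob\{F=f\}}\cdot\frac{\Prob\{\text{simple}\mid Y=y\}}{\Prob\{\text{simple}\mid F=f\}},\qquad f=\tfrac12\sum_iy_i,
\]
with respect to the law of $Y$.

Under both laws, $f=n\lambda/2+O_P(\sqrt{n\lambda})$. In this range the first factor is of order one by the local limit theorems, and so is
\[
\Prob\{\text{simple}\mid F=f\}=\prod_{0\le i<f}(1-1/n-2i/n^2).
\]
Given $Y$, the multigraph follows the configuration model. Janson \cite[Theorem 1.1]{Jan} proved that this model is simple with probability bounded away from zero if $f\to\infty$ and $\sum y_i^2=O(f)$. Since $\sum Y_i^2=O_P(n\lambda)$, the degree sequence of $G(n,p)$ and $Y$ are mutually contiguous.

Before conditioning on parity, the histogram $N$ of $Y$ has density
\[
\Prob\Big\{\mathrm{Poisson}(m_0)=n-\sum_{k\ge1}N_k\Big\}\Big/\Prob\{\mathrm{Poisson}(n)=n\}
\]
with respect to independent Poisson $(m_k)$ counts. As $m_0\asymp n$, this density is bounded above, and bounded away from zero in probability. The parity condition has probability tending to $1/2$ under both laws. So $P_n^\infty\bowtie Q_n$, where $Q_n$ is the law of independent Poisson $(m_k)$ counts conditioned on $\sum kN_k$ being even.

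Under $Q_n$, the conditioning changes the law of $(N_k)_{k\ge2}$ by $o(1)$ in total variation and prescribes the parity of $N_1$. By Stirling's formula, a Poisson $(m_k)$ variable plus $U_k$ is within $Cm_k^{-1/2}$ of $\mathcal N(m_k,m_k)$ in total variation. For $k=1$ this remains true given either parity. By \eqref{eq:L}, the law of $(J,T)$ under $Q_n$ is within $o(1)$ of $\mathcal N(0,I)\otimes\mathrm{Poisson}(\tau)$, and no degree exceeds $L$ with probability tending to one.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:lower}.}
Suppose that $d\ge2$, or that $d=1$ and $\lambda\le n^{-\epsilon}$, in which case $L$ is bounded. By Lemmas \ref{lem:mom} and \ref{lem:patch}(b), the eigenvalues $\nu_i$ of $\Sigma$ satisfy $\nu_i\ge c$ and $\sum(\nu_i-1)^2\le C$. The two Kullback--Leibler divergences between $\mathcal N(0,\Sigma)$ and $\mathcal N(0,I)$ add up to
\[
\frac12\sum_i\frac{(\nu_i-1)^2}{\nu_i}\le C .
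\]
By Lemma \ref{lem:transfer}, the laws of $(J,T)$ under $P_n^d$ and $P_n^\infty$ are mutually contiguous. Under both, the same map recovers $N$ from $(J,T)$ with probability tending to one. Hence $P_n^d\bowtie P_n^\infty$.

Suppose finally that $d=1$ and $n^\epsilon\lambda\to\infty$ for all $\epsilon>0$. Then $m_k\to\infty$ for every fixed $k$, so $L\to\infty$. Under $\mathcal N(0,I)$ the squared Euclidean norm is $L+O_P(\sqrt L)$. Under $\mathcal N(0,\Sigma)$, by Lemma \ref{lem:mom}, it has mean at least $(1+c)L-C$ and variance $2\|\Sigma\|_F^2=O(L)$. By Lemma \ref{lem:transfer}, the event $\{\|J\|^2>(1+c/2)L\}$ has probability tending to one under $P_n^1$ and to zero under $P_n^\infty$. Thus $\TV(P_n^1,P_n^\infty)\to1$. \qed

\section{Non-uniform densities}\label{sec:general}

We prove Theorem \ref{thm:general}, keeping the notation of Section \ref{sec:upper}, with $p=V_dr^d$ and $\lambda=np$. Constants may now depend on the density. Its support is a convex body, so $\mu(B_x)\asymp p$ uniformly over the support. Hence $\E\bar D\asymp\lambda$ and $\Var\bar D=O(p+\lambda^2/n)$. As before, we may fix a deterministic $t$, now with $s=\lambda\kappa\asymp(\log n)^2$.

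The hypotheses say that $s^d=o(\lambda)$ and $\lambda r^2=O(1)$. In particular, $r$ and $p$ are at most a negative power of $n$. It suffices to prove \eqref{eq:goal} with $S(t)$ in place of $R(t)$.

First, $|\E S_M|\le ne^{-cs}\to0$. In \eqref{eq:var} we have $|\Gamma|\le2$, and $\Gamma=0$ for $\|x-y\|>2r$. So the points $x$ within $3r$ of the boundary contribute $O(n\lambda r)=o(n\lambda s^{-d})$.

For the other $x$, let $y=x+rw$ with $\|w\|\le2$. The second term of $\Gamma$ is $O(e^{-cs})$. The first has modulus $\exp(-n\kappa\mu(B_x\triangle B_y)/2)$, which lies between $e^{-Cs\|w\|}$ and $e^{-cs\|w\|}$ by Lemma \ref{lem:geo}. By the Lipschitz condition, its argument is
\[
n\big(\mu(B_x)-\mu(B_y)\big)\sin t=O\big(\lambda r\|w\|\sqrt\kappa\big)=O\big(\sqrt s\,\|w\|\big).
\]
This tends to zero uniformly for $\|w\|\le s^{-3/4}$. Larger $w$ contribute $O(n\lambda e^{-cs^{1/4}})$. Hence $\sigma^2\asymp n\lambda s^{-d}$. The normal approximation of Section \ref{sec:upper} applies unchanged, so $|S_M|/\sigma$ is bounded away from $0$ and $\infty$ in probability.

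It remains to compare $S_M$ with $S_n$. With $m$, $l$ and $S^*$ as in Section \ref{sec:upper},
\[
\E|S^*-S_m|^2=\sum_{i,j\le m}\E\big[z^{D_i}\bar z^{D_j}\cdot(z^{D_i'}-1)(\bar z^{D_j'}-1)\big].
\]
The diagonal terms contribute at most $4m$. For $i\ne j$, the two displayed factors are independent given $X_i$ and $X_j$. If $\|X_i-X_j\|>2r$, the conditional mean of the first has modulus
\[
\big|1+\mu(B_{X_i})(z-1)+\mu(B_{X_j})(\bar z-1)\big|^{m-2}\le e^{-cs}.
\]
The opposite case has probability $O(p)$. There we use $|z^k-1|\le k\sqrt\kappa$ and the Cauchy--Schwarz inequality to bound the conditional mean of the second factor by
\[
C\kappa(lp+l^2p^2)=O\big(s(n^{-1/2}+p)\big).
\]
Altogether,
\[
\E|S^*-S_m|^2=O\big(n+n^2e^{-cs}+n\lambda s(n^{-1/2}+p)\big)=o(\sigma^2).
\]
Conditioning on $M$ gives $S_n=S_M+o_P(\sigma)$, which completes the proof. \qed

\section*{Appendix: proof of Lemma \ref{lem:stein}}

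We use Gaussian interpolation in the standard way, see for example R\"ollin \cite{Rol}. Let $\Sigma$ be the covariance of $W$ and, for $u\in(0,1)$, let $\Xi=\sqrt u\,W+\sqrt{1-u}\,Z$. Gaussian integration by parts gives
\begin{equation}\label{eq:interp}
\frac{d}{du}\E h(\Xi,T)=\frac1{2\sqrt u}\Big(\sum_\alpha\E h'(\Xi,T)[W_\alpha]-\sqrt u\,\big\langle\Sigma,\E h''(\Xi,T)\big\rangle\Big).\tag{A.1}
\end{equation}
Let $Y_\alpha$ and $Y_\alpha'$ be the sums of the $W_\beta$ over the indices at graph distance at most one and at most two from $\alpha$. Then $\Sigma=\sum_\alpha\E[W_\alpha\otimes Y_\alpha]$. Let $T^\alpha$ be the sum of the $T_\beta$ over the indices at distance more than two, and let $I_\alpha$ be the indicator of $\{T\ne T^\alpha\}$.

Replacing $T$ by $T^\alpha$ in $\E h'(\Xi,T)[W_\alpha]$ costs at most $2\E[|W_\alpha|_*I_\alpha]$. By independence, $\E h'(\Xi-\sqrt u\,Y_\alpha,T^\alpha)[W_\alpha]=0$. Taylor's formula then gives
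\[
\E h'(\Xi,T^\alpha)[W_\alpha]=\sqrt u\,\E h''(\Xi-\sqrt u\,Y_\alpha',T^\alpha)[W_\alpha,Y_\alpha]
\]
up to an error of at most $\E\big[|W_\alpha|_*|Y_\alpha|_*(|Y_\alpha|_*+|Y_\alpha'|_*)\big]$.

The pair $(W_\alpha,Y_\alpha)$ is independent of $(\Xi-\sqrt u\,Y_\alpha',T^\alpha)$. So the right-hand side equals $\sqrt u\,\langle\E[W_\alpha\otimes Y_\alpha],\E h''(\Xi,T)\rangle$, up to an error of at most
\[
\E\big[|W_\alpha|_*|Y_\alpha|_*\big]\big(\E|Y_\alpha'|_*+2\E I_\alpha\big).
\]
After summing over $\alpha$, the main terms cancel in \eqref{eq:interp}. Since the degrees of the index graph are at most $K$,
\[
\sum_\alpha\E\big(|Y_\alpha|_*^3+|Y_\alpha'|_*^3\big)\le C_K\gamma^3,\qquad\sum_\alpha\E I_\alpha\le C_K\E T .
\]
By H\"older's inequality, the errors add up to at most
\[
C_K\big(\gamma^3+\gamma^2(\E T)^{1/3}+\gamma(\E T)^{2/3}\big).
\]
The middle term is at most the sum of the other two. Integrating \eqref{eq:interp} over $u$ proves the lemma. \qed

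\end{document}
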